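\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[nonamelimits]{amsmath}

\newtheorem{assumption}{Assumption}

\begin{document}
\title{Covariate Shift and Sufficiency:\\ One Target Distribution is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Covariate Shift and Sufficiency}
\institute{}
\maketitle

\begin{abstract}
By a theorem of Tasche, a reduced set of covariates inherits covariate shift for all
absolutely continuous target distributions exactly if it is statistically sufficient for the
full set. We give a proof of a few lines that works directly from the definition of
conditional probability. Necessity of the condition is read off from a single target
distribution, whose density is one plus the difference of the full and the reduced posterior
class probabilities. Under this distribution, the error of the class prior estimate based on
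the reduced covariates equals the source mean square of that difference.
\end{abstract}

\section{Introduction}

In class prior estimation, the frequency of a class in an unlabelled target population is to
be inferred with the help of a labelled source population. A common modelling assumption for
this task is \emph{covariate shift}: The distribution of the covariates may change from source
to target, while the posterior class probabilities stay as they are. The target prior is then
the target mean of the source posterior. Since posteriors are hard to estimate in high
dimensions, one would like to know which reductions of the covariates leave the assumption
intact.

Johansson et al.~\cite{Johansson2019} pointed out that a non-invertible transformation of the
covariates can destroy covariate shift. Tasche (\cite{Tasche2022}, Theorem~1) found the exact
condition: The property survives for all absolutely continuous target distributions if and only
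if the reduced covariates are \emph{sufficient}, i.e.\ yield the same source posterior as the
full covariates. His proof combines a lemma on densities, a proposition based on the
Radon-Nikodym theorem, and a family of target distributions with one member for every
observable event of positive probability. Later, Tasche (\cite{Tasche2023}, Section~4) derived
from the generalised Bayes' theorem a criterion for a fixed target distribution, which shows
again that sufficiency implies inheritance. For the converse, we know of no proof other than
the original one.

In this paper we prove the theorem in full generality, with no auxiliary results and no case
distinction. The idea is to let the difference $D$ of the two posteriors define the shift.
If the target distribution has density $1+D$, then inheritance of covariate shift forces the
target mean of $D$ to vanish. But this mean is the source mean of $D^2$.

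The paper is organised as follows: Section~\ref{se:Setting} fixes the setting, and
Section~\ref{se:Example} shows the idea in an example. The theorem and its complete proof are
in Section~\ref{se:Main}. In Section~\ref{se:Discuss} we compare the proof with earlier work
and note some by-products. Section~\ref{se:Conc} sums up.

\section{Assumptions and Notation}
\label{se:Setting}

We adopt the measure-theoretic notation of Tasche \cite{Tasche2022}.

\begin{assumption}\label{as:setting}
$(\Omega,\mathcal{A},P)$ is a probability space, $A_1\in\mathcal{A}$ is an event, and
$\mathcal{G}\subset\mathcal{H}$ are sub-$\sigma$-algebras of $\mathcal{A}$.
\end{assumption}

\emph{Interpretation.} $P$ is the source distribution and $A_1$ is the positive class. The
information sets $\mathcal{H}$ and $\mathcal{G}$ represent the full and the reduced covariates
respectively.\footnote{%
In \cite{Tasche2022}, it is also assumed that $0<P[A_1]<1$ and $A_1\notin\mathcal{H}$.
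Neither condition is needed here.}

\emph{Conditional probabilities.} Let $Q$ be a probability measure on $(\Omega,\mathcal{A})$
and $\mathcal{F}\subset\mathcal{A}$ a $\sigma$-algebra. An $\mathcal{F}$-measurable
$\Psi:\Omega\to[0,1]$ is a \emph{version} of $Q[A_1\,|\,\mathcal{F}]$ if\footnote{%
It is equivalent to require \eqref{eq:cond} only for indicators $Z$, because bounded
measurable functions are uniform limits of linear combinations of indicators.}
\begin{equation}\label{eq:cond}
E_Q\bigl[Z\,(\mathbf{1}_{A_1}-\Psi)\bigr]\ =\ 0
\qquad\text{for all bounded $\mathcal{F}$-measurable } Z.
\end{equation}
The choice $Z=1$ gives the law of total probability, $E_Q[\Psi]=Q[A_1]$.

\emph{Absolute continuity.} We write $Q|\mathcal{F}\ll P|\mathcal{F}$ if every $P$-null event
in $\mathcal{F}$ is $Q$-null. In this case any two versions of $P[A_1\,|\,\mathcal{F}]$ agree
$Q$-almost surely. The equation $P[A_1\,|\,\mathcal{F}]=Q[A_1\,|\,\mathcal{F}]$ then means that
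one, and hence every, version of the left-hand side is a version of the right-hand side.

\begin{definition}[Tasche \cite{Tasche2022}]\label{de:main}
Let Assumption~\ref{as:setting} hold.
\begin{itemize}
\item[(i)] For $\mathcal{F}\in\{\mathcal{G},\mathcal{H}\}$, the set $C^\ast_A(P,\mathcal{F})$
of absolutely continuous \emph{covariate shifts} consists of the probability measures $Q$ on
$(\Omega,\mathcal{A})$ with
\begin{equation*}
Q|\mathcal{F}\ll P|\mathcal{F}\qquad\text{and}\qquad
P[A_1\,|\,\mathcal{F}]=Q[A_1\,|\,\mathcal{F}].
\end{equation*}
\item[(ii)] $\mathcal{G}$ is \emph{sufficient} for $\mathcal{H}$ with respect to $A_1$ under
$P$ if $P[A_1\,|\,\mathcal{G}]=P[A_1\,|\,\mathcal{H}]$ holds $P$-almost surely.
\end{itemize}
\end{definition}

\section{Lost Information Defines a Shift}
\label{se:Example}

A reduced posterior is too low for some instances and too high for others. Under the source
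distribution these errors cancel. They cease to cancel if mass is moved from the instances of
the second kind to those of the first. The following example illustrates this effect. It is
not needed for the proof.

\begin{example}\label{ex:uniform}
Under $P$, let the covariate $X$ be uniform on $[0,1]$, with $\mathcal{H}=\sigma(X)$ and
$P[A_1\,|\,\mathcal{H}]=X$. Let $\mathcal{G}$ be generated by the classifier $\{X>1/2\}$. Then
$P[A_1\,|\,\mathcal{G}]$ equals $3/4$ on this event and $1/4$ on its complement. Keep the
posterior $X$, but give $X$ the target density
\begin{equation*}
q(x)\ =\ \begin{cases}
1+(x-1/4), & 0\le x\le 1/2,\\
1+(x-3/4), & 1/2<x\le 1.
\end{cases}
\end{equation*}
Both halves of the interval still have probability $1/2$. Averaging the reduced posterior
therefore gives the estimate $1/2$, whereas the true target prior is
$\int_0^1 x\,q(x)\,dx=1/2+1/48$. The error $1/48$ is the source mean square of
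$X-P[A_1\,|\,\mathcal{G}]$. \qed
\end{example}

\section{Inheritance of Covariate Shift and Sufficiency}
\label{se:Main}

The construction of Example~\ref{ex:uniform} works without change in general.

\begin{theorem}[Tasche \cite{Tasche2022}, Theorem~1]\label{th:main}
Let Assumption~\ref{as:setting} hold. Sufficiency of $\mathcal{G}$ for $\mathcal{H}$ with
respect to $A_1$ under $P$ is equivalent to the inclusion
$C^\ast_A(P,\mathcal{H})\subset C^\ast_A(P,\mathcal{G})$.
\end{theorem}

\begin{proof}
Fix $[0,1]$-valued versions $\eta$ of $P[A_1\,|\,\mathcal{H}]$ and $\gamma$ of
$P[A_1\,|\,\mathcal{G}]$, and put $D=\eta-\gamma$.

Let $\mathcal{G}$ be sufficient and $Q\in C^\ast_A(P,\mathcal{H})$. The event
$\{D\neq0\}\in\mathcal{H}$ is $P$-null and hence $Q$-null. So $\gamma$ is a version of
$Q[A_1\,|\,\mathcal{H}]$ and, being $\mathcal{G}$-measurable, also of $Q[A_1\,|\,\mathcal{G}]$.
As absolute continuity passes from $\mathcal{H}$ to $\mathcal{G}$, we have
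$Q\in C^\ast_A(P,\mathcal{G})$.

Conversely, assume the inclusion. Since $D\ge-1$ and $E_P[D]=0$,
\begin{equation*}
dQ\ =\ (1+D)\,dP
\end{equation*}
defines a probability measure $Q\ll P$ on $\mathcal{A}$. If $Z$ is bounded and
$\mathcal{H}$-measurable then so is $(1+D)\,Z$, and \eqref{eq:cond} gives
\begin{equation}\label{eq:shift}
E_Q\bigl[Z\,(\mathbf{1}_{A_1}-\eta)\bigr]\ =\
E_P\bigl[(1+D)\,Z\,(\mathbf{1}_{A_1}-\eta)\bigr]\ =\ 0.
\end{equation}
Thus $Q\in C^\ast_A(P,\mathcal{H})\subset C^\ast_A(P,\mathcal{G})$. Therefore $\eta$ and
$\gamma$ both have mean $Q[A_1]$ under $Q$, and
\begin{equation}\label{eq:square}
0\ =\ E_Q[D]\ =\ E_P[(1+D)\,D]\ =\ E_P[D^2].
\end{equation}
Hence $\eta=\gamma$ holds $P$-almost surely. \qed
\end{proof}

\section{Discussion of the Proof}
\label{se:Discuss}

What has been saved? The proof in \cite{Tasche2022} is not long either, but in each direction
its main device has become unnecessary:
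\begin{itemize}
\item \emph{From sufficiency to inheritance.} Proposition~1 of \cite{Tasche2022} obtains a
density of $Q|\mathcal{H}$ from the Radon-Nikodym theorem and uses it to move an integral from
$Q$ to $P$ and back. Above, a remark on one null set takes the place of both the density and
the computation.\footnote{%
That proposition also covers posterior drift, $Q[A_1\,|\,\mathcal{H}]=f(\eta)$ with $f$
increasing. So does the null set argument: $f(\gamma)$ is $\mathcal{G}$-measurable and equals
$f(\eta)$ $Q$-almost surely, so that $Q[A_1\,|\,\mathcal{G}]=f(\gamma)$.}
\item \emph{From inheritance to sufficiency.} In \cite{Tasche2022}, the defining equation of
$P[A_1\,|\,\mathcal{H}]$ is verified for $\gamma$ event by event. Null events are treated
separately, and for every other $H\in\mathcal{H}$ the hypothesis is applied to the target
distribution $P[\,\cdot\,|\,H]$. Above, the hypothesis is applied once, to a distribution that
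needs no normalisation, and \eqref{eq:square} gives the conclusion.
\end{itemize}
The two proofs have in common the law of total probability and the fact that an
$\mathcal{H}$-measurable density does not alter the posterior. The latter is Lemma~1 of
\cite{Tasche2022}; the one instance we need is proved by \eqref{eq:shift}.

The criterion of Tasche \cite{Tasche2023} says that a covariate shift with
$\mathcal{H}$-measurable density $w$ is inherited by $\mathcal{G}$ if and only if $w$ and
$\mathbf{1}_{A_1}$ are uncorrelated conditional on $\mathcal{G}$ under $P$. It rests on a
formula for $Q[A_1\,|\,\mathcal{G}]$ as a ratio of conditional expectations. No such formula is
needed above, because only the mean of $Q[A_1\,|\,\mathcal{G}]$ enters \eqref{eq:square}.

The ingredients of the proof are familiar from other contexts. Densities $1+\varepsilon\,g$
with bounded centred $g$ are standard perturbations in semiparametric statistics (van der Vaart
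\cite{vdVaart1998}, Section~25.3). Testing the residual of a predictor against density ratios
is the basis of the work of Kim et al.~\cite{Kim2022} and Wu et al.~\cite{Wu2024} on
`multicalibration' under dataset shift. If $\mathcal{G}$ is generated by a score, $E_P[D^2]$ is,
up to scaling, the `grouping loss' of Kull and Flach \cite{Kull2015} for the Brier score. Our
contribution is the observation that the single perturbation $g=D$ decides
Theorem~\ref{th:main}.

The same computation shows that an insufficient reduction fails already for shifts which are
arbitrarily small and cannot be detected from the reduced covariates.

\begin{corollary}\label{co:small}
With $\gamma$ and $D$ as in the proof of Theorem~\ref{th:main} and $0<\varepsilon\le1$, let
$dQ_\varepsilon=(1+\varepsilon\,D)\,dP$. This density takes its values in
$[1-\varepsilon,1+\varepsilon]$, and it holds that $Q_\varepsilon\in C^\ast_A(P,\mathcal{H})$,
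$Q_\varepsilon|\mathcal{G}=P|\mathcal{G}$ and
\begin{equation}\label{eq:bias}
Q_\varepsilon[A_1]-E_{Q_\varepsilon}[\gamma]\ =\ \varepsilon\,E_P[D^2].
\end{equation}
In particular, $Q_\varepsilon\notin C^\ast_A(P,\mathcal{G})$ unless $\mathcal{G}$ is sufficient.
\end{corollary}

\begin{proof}
The bounds follow from $|D|\le1$. Eq.~\eqref{eq:shift} with $1+\varepsilon\,D$ in place of
$1+D$ shows $Q_\varepsilon\in C^\ast_A(P,\mathcal{H})$. Applying \eqref{eq:cond} to $\eta$ and
to $\gamma$ and subtracting, we obtain
\begin{equation}\label{eq:orth}
E_P[Z\,D]\ =\ 0\qquad\text{for all bounded $\mathcal{G}$-measurable } Z.
\end{equation}
With indicators $Z$, this gives $Q_\varepsilon|\mathcal{G}=P|\mathcal{G}$. Finally, the
left-hand side of \eqref{eq:bias} equals $E_{Q_\varepsilon}[D]=\varepsilon\,E_P[D^2]$, and it
vanishes if $Q_\varepsilon\in C^\ast_A(P,\mathcal{G})$. \qed
\end{proof}

\begin{remark}
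The target distribution can also be chosen without reference to $\mathcal{G}$. Let
$dQ=(1+\eta-P[A_1])\,dP$. As in \eqref{eq:shift}, we have $Q\in C^\ast_A(P,\mathcal{H})$.
By \eqref{eq:orth} with $Z=1+\gamma-P[A_1]$,
\begin{equation*}
Q[A_1]-E_Q[\gamma]\ =\ E_Q[D]\ =\ E_P[(Z+D)\,D]\ =\ E_P[D^2].
\end{equation*}
Hence the sub-$\sigma$-algebras of $\mathcal{H}$ which inherit this one covariate shift are
precisely the sufficient ones. \qed
\end{remark}

\section{Conclusions}
\label{se:Conc}

We have reduced Tasche's theorem to two observations. If the full and the reduced posterior
agree under the source distribution, they also agree under every absolutely continuous target
distribution. If they do not, their difference defines a covariate shift under which the
average of the reduced posterior falls short of the class prior, by exactly the source mean
square of the difference. This shift leaves the distribution of the reduced covariates
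unchanged. Monitoring only those covariates therefore cannot protect a class prior estimate
against the consequences of insufficiency.

\end{document}
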